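\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{hip}{Hypothesis}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\Om}{\Omega}
\newcommand{\G}{\Gamma}
\newcommand{\g}{\gamma}
\newcommand{\ueq}{u_{\rm eq}}
\DeclareMathOperator{\Sign}{Sign}

\title{\LARGE\bf The critical nonlinearity for sliding mode boundary control
of semilinear heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $y_t-\Delta y+f(y)=qy$ with a scalar Neumann
boundary control and the sliding surface $\int\g y=0$. The coefficient $q$ is
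bounded, and $f$ is odd, superlinear and convex on the positive half-line. The
weight $\g$ is of class $C^2$, has zero normal derivative, and has strictly
the sign of the actuator profile on its support. We prove that all bounded
states on the surface can be kept on it if and only if
$\int^\infty s\,F(s)^{-1/2}ds=\infty$, where $F'=f$. In this case a relay of
fixed gain brings every bounded state to the surface in finite time and holds
it there, and the Faedo--Galerkin approximations converge. Otherwise there are
smooth states that leave the surface whatever boundary flux is applied. For a
power $|y|^{p-1}y$ the threshold is $p=3$ in every dimension. At $p=3$ the gain
needed to hold a state on the surface grows exponentially with its size. All
square integrable states on the surface slide for some positive time if and
only if $p\le5$.
\end{abstract}

\section{Introduction}\label{sec1}

A sliding mode controller forces the state of a plant onto a chosen surface by
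switching, and thereby removes the effect of disturbances that enter with the
control. For ordinary differential equations with an additive input the basic
requirement is transversality of the input to the surface. Under this
condition a sufficiently large control overrides the drift, whatever the
nonlinearity \cite{Utk}.

For distributed controls the method has been extended to evolution equations
in Hilbert and Banach spaces \cite{Orl,Lev02} and to strongly nonlinear models
\cite{BCGMR}. For boundary controls most of the theory concerns linear plants;
see \cite{CRS,BMP} and their references. A general approach to nonlinear
boundary control was proposed by Levaggi \cite{Lev05}, after Zolezzi
\cite{Zol}. One constrains each Faedo--Galerkin approximation to a thin layer
around the surface. If the operator has linear growth and the controls obey a
growth condition uniformly in the dimension, a subsequence converges to a
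sliding motion. In \cite{Lev05} the condition is discussed for a linear heat
equation, and the links with the equivalent control and with approximability by
real motions are left open. More general growth assumptions are treated in
\cite{Lev13}. These are sufficient conditions, and they leave undecided for
which nonlinear plants a boundary control can enforce sliding at all.

We settle this question for the heat equation of \cite{Lev05} with an added
absorption term $f(y)$, which is the standard example of a nonlinear monotone
operator. We take $f$ odd, superlinear and convex on $[0,\infty)$. The surface
is $\int_\Om\g y=0$, with $\partial_\nu\g=0$ as in \cite{Lev05}, and
transversality is required pointwise on the actuator. Absorption makes the
open loop more stable, so one might expect it to be harmless. In fact all
bounded states on the surface slide globally if and only if
\begin{equation}\label{crit}
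  \int_1^\infty\frac{s\,ds}{\sqrt{F(s)}}=\infty,\qquad F(s)=\int_0^sf .
\end{equation}
The integral is the amount of heat that the boundary layer next to the actuator
can store. If it is infinite, a constant-gain relay which measures only the
sliding variable works globally, with no minimum phase assumption. If it is
finite, sliding fails for every nonzero continuous weight, even when the whole
boundary flux is at our disposal.

Superlinear absorption is known to screen the interior from the boundary
\cite{Kel,Oss} and so to obstruct approximate controllability \cite{FCZ}. That
effect is governed by $\int^\infty F^{-1/2}$ and occurs for every power $p>1$,
whereas (\ref{crit}) holds up to $p=3$. Boundary feedback for equations with
such terms has been designed for stabilization in \cite{KK} and for funnel
tracking of a collocated output in \cite{BBPR}. To our knowledge no necessary
and sufficient condition for sliding has been given. We use several classical
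tools: the barriers of Keller and Osserman, the $L^1$ theory of
\cite{BS,BF}, and the fixed point method of \cite{Wei,BC}. The counterexample
relies on the instantaneous absorption of concentrated data discovered by
Brezis and Friedman \cite{BF}. The main new step is Lemma \ref{key}, which
bounds the equivalent control by comparing the state with a stationary boundary
layer that holds more heat than the constraint allows.

Section \ref{sec2} sets up the problem and proves uniqueness for sliding
motions and for the relay loop. Section \ref{sec3} proves that (\ref{crit}) is
sufficient and necessary, and deduces that it also characterizes when the
Galerkin procedure of \cite{Lev05} can succeed. In Section \ref{sec4} we treat
power nonlinearities. There we find the order of the least gain and the
critical exponent for unbounded initial states, and we show that the usual
integral transversality condition cannot replace the pointwise one.

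\section{Setting and problem statement}\label{sec2}

Let $\Om\subset\R^n$, $n\ge1$, be a bounded connected open set with $C^\infty$
boundary $\G$. We write $\|\cdot\|_r$ for the norm of $L^r(\Om)$ and
$(y,\f)=\int_\Om y\f$. Consider
\begin{equation}\label{pde}
  y_t-\Delta y+f(y)=q(t,x)\,y\ \text{ in }\Om,\qquad
  \partial_\nu y=h\ \text{ on }\G,\qquad y(0)=y_0,
\end{equation}
where $q$ is measurable and $|q|\le Q$. In the control system the flux is
$h=v(t)g(\sigma)$, with a scalar input $v$. The negative results allow any
integrable $h$. Given a weight $\g$, we set
\[
  S=\{y\in L^1(\Om):(y,\g)=0\},\qquad z(t)=(y(t),\g),
\]
and we let $\D=\{\f\in C^2(\overline\Om):\partial_\nu\f=0\}$.

\begin{hip}\label{hf}
The function $f\in C^1(\R)$ is odd and convex on $[0,\infty)$, $f'(0)\ge1$, and
$\lambda(s):=f(s)/s\to\infty$ as $s\to\infty$.
\end{hip}

This is assumed throughout. The condition $f'(0)\ge1$ is a normalization,
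since a multiple of $y$ can be added to both sides of (\ref{pde}) without
affecting the convergence of the integral (\ref{crit}) at infinity. The
function $\lambda\ge1$ is nondecreasing on $(0,\infty)$. For $s,s'\ge0$ and
$a\ge1$, convexity gives
\begin{equation}\label{f1}
  f(s+s')\ge f(s)+f(s'),\qquad f(as)\ge af(s),\qquad s\le\sqrt{2F(s)}\le f(s).
\end{equation}
We also have
\begin{align}
  f(s)-f(s')&\ge2f\big(\tfrac12(s-s')\big)&&\text{if }s\ge s',\label{f2}\\
  f(s)-f(s')&\ge\tfrac12\lambda(s)(s-s')&&\text{if }s\ge|s'|,\ s>0.\label{f3}
\end{align}
Inequality (\ref{f2}) holds because $f'$ is even and nondecreasing in $|s|$. For
(\ref{f3}), use $f(s')\le\lambda(s)s'$ if $s'\ge0$, and $s\ge(s-s')/2$ if $s'<0$.

\begin{hip}\label{hs}
We have $\g\in\D$ and $g\in L^\infty(\G)$, with $|g|\ge g_0>0$ on some nonempty
open subset of $\G$. Moreover $g\g\ge0$ on $\G$, and $\g$ does not vanish on the
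support of $g$.
\end{hip}

No sign is imposed on $\g$ away from the actuator. The hypothesis implies the
transversality condition of \cite{Lev05}, because
\[
  b:=\int_\G g\g>0 .
\]
For a rod controlled at one end the two conditions agree, up to changing the
sign of $\g$. Composing $\g$ with a smooth positive function that majorizes
$|s|$ and equals $|s|$ outside a small neighbourhood of $0$, we obtain a function
$\rho$ with
\begin{equation}\label{rho}
  \rho\in\D,\qquad\min\rho>0,\qquad\rho\ge|\g|,\qquad\int_\G\rho|g|=b .
\end{equation}

\begin{ex}\label{power}
Let $f(s)=s+|s|^{p-1}s$ with $p>1$; the linear term can be cancelled by $q$. Then
(\ref{crit}) holds exactly when $p\le3$. The Allen--Cahn equation has $p=3$.
Radiative heat loss has $p=4$.
\end{ex}

\subsection{Weak formulation and equivalent control}

A \emph{solution} of (\ref{pde}) on $[0,T]$ is a function $y$ with
$f(y)\in L^1((0,T)\times\Om)$ such that, for all $\f\in\D$ and almost all $t$,
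\begin{equation}\label{weak}
  (y(t),\f)=(y_0,\f)+\int_0^t\Big[(y,\Delta\f+q\f)-(f(y),\f)+\int_\G h\f\Big].
\end{equation}
The following facts are standard (compare \cite{BS,BF,Lio}). We recall the argument.

\begin{prop}\label{L1}
For $y_0\in L^1(\Om)$ and $h\in L^1((0,T)\times\G)$ there is a unique solution, and
it belongs to $C([0,T];L^1(\Om))$. The difference $e=y_1-y_2$ of two solutions
satisfies, for $0\le\f\in\D$,
\begin{multline}\label{kato}
  (|e(t)|,\f)+\int_0^t(|f(y_1)-f(y_2)|,\f)\\
  \le(|e(0)|,\f)+\int_0^t\Big[(|e|,\Delta\f+Q\f)+\int_\G|h_1-h_2|\f\Big].
\end{multline}
For bounded data the solution is bounded, lies in $L^2(0,T;H^1(\Om))$ and obeys
the comparison principle.
\end{prop}

\begin{proof}
Consider the linear problem $e_t-\Delta e=G$, $\partial_\nu e=h$. Testing with Neumann
eigenfunctions shows that it has at most one weak solution. For square
integrable data, multiplication by $\f$ times a smooth approximation of the
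sign of $e$ gives Kato's inequality
\[
  (|e(t)|,\f)\le(|e(0)|,\f)+\int_0^t\Big[(|e|,\Delta\f)+(\varsigma G,\f)+\int_\G|h|\f\Big]
\]
for a measurable $\varsigma\in\Sign e$, where $\Sign0=[-1,1]$. By density, integrable
data give a solution in $C([0,T];L^1)$ satisfying the same inequality. The
choice $G=qe-f(y_1)+f(y_2)$ yields (\ref{kato}) and uniqueness. For bounded data
one truncates $f$, solves the variational problem, and removes the truncation
by comparison with the linear equation. Existence for integrable data then
follows from (\ref{kato}) with $\f=1$.
\end{proof}

We shall prove pointwise estimates for bounded data and extend them by
(\ref{kato}) without further comment.

If $\g\in\D$, $h=vg$ and $b\ne0$, then (\ref{weak}) with $\f=\g$ gives
\begin{equation}\label{zdot}
  \dot z=b\,\big(v-\ueq(t,y)\big),\qquad
  b\,\ueq(t,y):=(f(y),\g)-(y,\Delta\g+q\g).
\end{equation}
A \emph{sliding motion} on $[0,T]$ is a solution with $h=vg$, $v\in L^1(0,T)$ and
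$z\equiv0$. Equivalently, $y_0\in S$ and $v$ is the equivalent control $\ueq(t,y(t))$.
The \emph{relay loop} with gain $M$ and bounded matched disturbance $d$ is
\begin{equation}\label{relay}
  v=u+d,\qquad u(t)\in-M\Sign z(t).
\end{equation}

\begin{prop}\label{uniq}
Assume Hypothesis \ref{hs}. If two solutions satisfy $(v_1-v_2)(z_1-z_2)\le0$
almost everywhere, then
\[
  \|y_1(t)-y_2(t)\|_1\le Ce^{Ct}\|y_1(0)-y_2(0)\|_1,
\]
with $C$ independent of $f$. In particular, sliding motions and solutions of
(\ref{relay}) are determined by their initial states.
\end{prop}

\begin{proof}
Let $e=y_1-y_2$ and $\zeta=z_1-z_2$. We claim that, almost everywhere,
\[
  \frac{d|\zeta|}{dt}+b|v_1-v_2|\le b\,|\ueq(t,y_1)-\ueq(t,y_2)|.
\]
Where $\zeta\ne0$ this follows from (\ref{zdot}) and the sign assumption. Almost
everywhere on $\{\zeta=0\}$ the derivatives of $\zeta$ and $|\zeta|$ vanish, and
(\ref{zdot}) gives equality. By (\ref{rho}) the right side is at most
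$(|f(y_1)-f(y_2)|,\rho)+C(|e|,\rho)$. Integrate in time and add (\ref{kato}) with
$\f=\rho$. The terms containing $f$ and $v_1-v_2$ cancel, and Gronwall's lemma
applies to $(|e|,\rho)+|\zeta|$.
\end{proof}

\subsection{Faedo--Galerkin approximations}

Let $V_k\subset W^{1,\infty}(\Om)$ be finite-dimensional spaces such that each
$\f\in C^2(\overline\Om)$ is the limit in $H^1\cap L^\infty$ of some $\f_k\in V_k$. For
$y_0\in L^2(\Om)$ and inputs $v_k\in L^2(0,T)$, let $y_k(t)\in V_k$ solve
\begin{equation}\label{gal}
  (\dot y_k,\f)+(\nabla y_k,\nabla\f)+(f(y_k)-qy_k,\f)=v_k\int_\G g\f
  \qquad(\f\in V_k),
\end{equation}
with $y_k(0)\to y_0$ in $L^2(\Om)$. Put $z_k=(y_k,\g)$. The choice $\f=y_k$ and the trace
inequality give, for $t\le T$,
\begin{equation}\label{energy}
  \|y_k(t)\|_2^2+\int_0^t\big[\|\nabla y_k\|_2^2+(f(y_k),y_k)\big]
  \le C\Big(1+\int_0^tv_k^2\Big).
\end{equation}

\begin{lem}\label{conv}
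Let $g$ and $\g$ be bounded. If $v_k\to v$ weakly in $L^2(0,T)$, then $y_k$ converges
in $L^2((0,T)\times\Om)$ to the solution $y$ with input $v$, and $z_k\to z$ uniformly.
\end{lem}

\begin{proof}
Since $|f(s)|\le f(N)+sf(s)/N$ for all $N>0$, estimate (\ref{energy}) shows that the
$f(y_k)$ are equi-integrable. By (\ref{gal}) the functions $(y_k(t),\f_k)$ are then
equicontinuous. A subsequence of $y_k(t)$ therefore converges weakly in
$L^2(\Om)$, uniformly in $t$. It converges in $C([0,T];H^1(\Om)')$ by compactness, and
in $L^2((0,T)\times\Om)$ by interpolation with (\ref{energy}). Vitali's theorem gives
$f(y_k)\to f(y)$ in $L^1$, so the limit satisfies (\ref{weak}). By uniqueness the
whole sequence converges.
\end{proof}

\begin{prop}\label{exist}
Assume Hypothesis \ref{hs} and let $y_0\in L^2(\Om)$. The relay loop has a unique
solution on $[0,\infty)$. On each $[0,T]$ it is the limit, in the sense of
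Lemma \ref{conv}, of the approximations (\ref{gal}) with
\begin{equation}\label{layer}
  v_k=-M\frac{z_k}{|z_k|+1/k}+d .
\end{equation}
\end{prop}

\begin{proof}
The approximations exist globally by (\ref{energy}). Along a subsequence on which
$v_k$ converges weakly, $z_k$ converges uniformly, so the limit satisfies
(\ref{relay}). Proposition \ref{uniq} completes the proof.
\end{proof}

\subsection{Boundary layers}

For $M>0$ define $Y_M>0$ by $2F(Y_M)=M^2$, and let $U_M>0$ solve
\[
  U_M'=-\sqrt{2F(U_M)}\ \text{ on }[0,\infty),\qquad U_M(0)=Y_M .
\]
Then $U_M''=f(U_M)$ and $U_M'(0)=-M$. Thus $U_M$ is the stationary layer produced on a
half-line by the flux $M$. Its heat content is
\begin{equation}\label{mu}
  \mu(M)=\int_0^\infty U_M=\int_0^{Y_M}\frac{s\,ds}{\sqrt{2F(s)}},
\end{equation}
and (\ref{crit}) says that $\mu(\infty)=\infty$. Since $\mu'(M)=1/\lambda(Y_M)$, the function $\mu$ is
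increasing and concave. Hence $\mu(aM)\le a\mu(M)$ for $a\ge1$.

If $\delta\ge0$ is of class $C^2$ and $W=U_M(\theta\delta)$ with $\theta>0$, then (\ref{f1}) gives
\begin{equation}\label{lap}
  \big|\Delta W-\theta^2|\nabla\delta|^2f(W)\big|\le\theta\,|\Delta\delta|\,f(W).
\end{equation}
So $\Delta W\le\frac12f(W)$ whenever $\theta\le1$ is small in terms of the bounds on $\nabla\delta$
and $\Delta\delta$. Fix a smooth $\delta_0$, positive in $\Om$ and equal near $\G$ to the distance
from $\G$. For such a $\theta$, the function $W_M=U_{M/\theta}(\theta\delta_0)$ satisfies
\begin{equation}\label{WM}
  \Delta W_M\le\tfrac12f(W_M),\qquad\partial_\nu W_M=M,\qquad\|W_M\|_1\le C\mu(M).
\end{equation}
If two solutions have the same initial state and $|h_1-h_2|\le M$, then
\begin{equation}\label{infl}
  |y_1-y_2|\le2e^{Qt}W_M .
\end{equation}
Indeed, by (\ref{f1}) and (\ref{f2}), $y_2+2e^{Qt}W_M$ is a supersolution of the problem
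solved by $y_1$, and the indices can be exchanged.

\section{Main results}\label{sec3}

We first construct an order interval which is invariant under all inputs of
size $M$, and on whose intersection with $S$ the equivalent control is smaller
than $M$.

\begin{lem}\label{key}
Assume Hypothesis \ref{hs}. There is $K\ge2Q$, depending only on $\Om$, $g$, $\g$ and $Q$,
with the following property. If $R>0$, $\lambda(R)\ge K$ and $\mu(M)\ge KR$, then
\begin{equation}\label{stat}
  -\Delta w+f(w)=Qw+f(R),\qquad\partial_\nu w=M|g|
\end{equation}
has a bounded weak solution $w\ge R$. The number $m=(w,\rho)$ is at least $\mu(M)/K$, and
for every measurable $y$ with $|y|\le w$,
\begin{equation}\label{keyineq}
  b\,\big(M\mp\ueq(t,y)\big)\ge\tfrac14\lambda(R)\,\big(m\mp2(y,\g)\big).
\end{equation}
\end{lem}

\begin{proof}
\emph{Existence.} The constant $R$ is a subsolution. Let $W=W_{M\|g\|_\infty}$ and
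$\bar w=2(R+W)$. As $\lambda(\bar w)\ge2Q$, we get from (\ref{f1}) and (\ref{WM})
\[
  f(\bar w)-Q\bar w\ge\tfrac12f(\bar w)\ge f(R)+f(W)\ge f(R)+\Delta\bar w .
\]
So $\bar w$ is a supersolution, and there is a solution with $R\le w\le\bar w$.

\emph{The heat content of $w$.} Choose $x_0\in\G$ and $r_0>0$ such that $|g|\ge g_0$ on
$\G\cap B(x_0,2r_0)$. Let $\delta_1$ be the sum of $\delta_0$ and a smooth nonnegative function
whose zero set is $\overline B(x_0,r_0)$. Then $\delta_1$ vanishes exactly on
$\G\cap\overline B(x_0,r_0)$, and $|\nabla\delta_1|=1$ there. Fix $\e$ so small that $O=\{\delta_1<\e\}$
has closure in $B(x_0,2r_0)$ and $|\nabla\delta_1|\ge1/2$ on $O$. Put
\[
  \underline w=U_{aM}(\Theta\delta_1)-U_{aM}(\Theta\e).
\]
By (\ref{lap}) we can fix $\Theta$ so large that $\Delta\underline w\ge f(\underline w)$ in $O$. We then fix
$a\le1$ so small that $\partial_\nu\underline w\le g_0M$. These choices do not depend on $f$, $M$ or $R$.
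Outside $O$ we have $\underline w\le0$, and $\Delta w\le f(w)$ in $\Om$. Testing with
$(\underline w-w)^+$ therefore gives $w\ge\underline w$.

On the normal segments issuing from $\G\cap B(x_0,r_0/2)$, the function $\delta_1$ is the
distance from $\G$ up to length $\e$, provided $\e$ was chosen small. By (\ref{f1}),
$U=U_{aM}$ satisfies $U(s+s')\le e^{-s'}U(s)$. With $L=\Theta\e/2$ we obtain
\[
  m\ge c\int_0^L\big(U(s)-U(2L)\big)\,ds\ge c\,(1-e^{-L})^2\mu(aM)\ge c_0\,\mu(M).
\]

\emph{The equivalent control.} Testing (\ref{stat}) with $\rho$ and using (\ref{rho}),
\[
  bM=(f(w),\rho)-(w,\Delta\rho+Q\rho)-f(R)(1,\rho).
\]
Let $|y|\le w$. Since $f$ is odd, (\ref{f3}) gives pointwise
\begin{align*}
  \rho f(w)-\g f(y)&=(\rho-|\g|)f(w)+|\g|\big(f(w)-f(y\operatorname{sign}\g)\big)\\
  &\ge\tfrac12\lambda(R)(\rho w-\g y).
\end{align*}
Subtracting the expression for $b\,\ueq$ in (\ref{zdot}), we find
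\[
  b\,\big(M-\ueq(t,y)\big)\ge\tfrac12\lambda(R)\big(m-(y,\g)\big)-C_0\big(m+R\lambda(R)\big),
\]
where $C_0$ depends only on $\Om$, $\rho$, $\g$ and $Q$. Take
$K=\max\{2Q,8C_0,8C_0/c_0,1/c_0\}$. Then $C_0m$ and $C_0R\lambda(R)$ are both at most
$\lambda(R)m/8$, which proves (\ref{keyineq}) with the upper signs. The lower signs follow
because $\ueq$ is odd in $y$.
\end{proof}

\begin{teo}\label{suff}
Assume Hypotheses \ref{hf} and \ref{hs} and condition (\ref{crit}). The following
statements hold, with constants that depend on $q$ only through $Q$.
\begin{itemize}
\item[(a)] Every bounded $y_0\in S$ starts a unique sliding motion on $[0,\infty)$, and this
motion is bounded. There is a constant $C$ such that its equivalent control
satisfies $|\ueq|\le M$ whenever
\[
  \mu(M)\ge C(1+\|y_0\|_\infty).
\]
The motion is then the solution of the relay loop for every gain at least
$M+\|d\|_{L^\infty}$.
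\item[(b)] For each $D\ge0$ there is $M_0$ such that, if $M\ge M_0$ and $|d|\le D$, the solution of
the relay loop from any $y_0\in L^\infty(\Om)$ lies on $S$ from some finite time on.
\item[(c)] Suppose also that $\int_1^\infty ds/f(s)<\infty$, and let $\tau>0$. Then $M_0$ in (b) can be
chosen so that $y(t)\in S$ for all $t\ge\tau$ and all $y_0\in L^2(\Om)$.
\end{itemize}
\end{teo}

\begin{proof}
Fix $R_0>0$ with $\lambda(R_0)\ge K$.

(a) Let $R=\max\{R_0,\|y_0\|_\infty\}$. By (\ref{crit}) there are $M$ with $\mu(M)\ge KR$; take any of
them. Let $y$ solve the relay loop with gain $M$ and $d=0$. The function $w$ of
Lemma \ref{key} is a supersolution and $-w$ is a subsolution, so $|y|\le w$ for all
$t$. Where $z<0$ we have $v=M$, and (\ref{zdot}) and (\ref{keyineq}) give $\dot z>0$. In the same
way $\dot z<0$ where $z>0$. As $z(0)=0$, we conclude that $z\equiv0$ and $|\ueq|=|v|\le M$. With
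$u=\ueq-d$ this motion solves (\ref{relay}) for any gain at least $M+\|d\|_{L^\infty}$.
Uniqueness is Proposition \ref{uniq}.

(b) Let $R\ge R_0$ and choose $M_0$ with $\mu(M_0)\ge K\max\{R,16bD\}$. For $M\ge M_0$, apply
Lemma \ref{key} with $M+D$ in place of $M$. Then $m\ge16bD$. Let $\ell$ solve
\[
  \dot\ell=-\tfrac12\big(f(\ell)+f(R)\big),\qquad\ell(0)=\|y_0\|_\infty,
\]
until it vanishes, and set $\ell=0$ afterwards. Since $\lambda(R)\ge2Q$, we have
$Q\ell\le\frac12(f(\ell)+f(R))$. By (\ref{f1}) and (\ref{stat}), $w+\ell$ is thus a supersolution for
every input with $|v|\le M+D$. It follows that
\begin{equation}\label{enter}
  |y(t)|\le w\qquad\text{for }t\ge t_1:=\int_0^{\|y_0\|_\infty}\frac{2\,ds}{f(s)+f(R)} .
\end{equation}
In particular $|z(t_1)|\le m$. If $t\ge t_1$ and $z(t)<0$, then $v\ge(M+D)-2D$, and
\[
  \dot z\ge\tfrac14\lambda(R)m-2bD\ge\tfrac18\lambda(R)m .
\]
The case $z>0$ is symmetric. Hence $z(t)=0$ for all $t\ge t_1+8/\lambda(R)$.

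(c) We have $t_1\le t_R:=\int_0^\infty2\,ds/(f(s)+f(R))$. The bound $|y(t)|\le w$ for $t\ge t_R$ holds
for every bounded $y_0$ and every input with $|v|\le M+D$, so it extends to
$y_0\in L^2(\Om)$. It remains to choose $R$ so large that $t_R+8/\lambda(R)\le\tau$.
\end{proof}

\begin{rem}
The gain depends on $f$ only through lower bounds for $\lambda$ and $\mu$. Neither $f$ nor $q$
has to be known, and no measurement of the state other than the sign of $z$ is used.
\end{rem}

We turn to necessity, and suppose that (\ref{crit}) fails. Then $U_M$ increases, as
$M\to\infty$, to a decreasing function $U_\infty\in L^1(0,\infty)$. Also
\[
  \frac{s^2}{\sqrt{F(s)}}\le4\int_{s/2}^s\frac{t\,dt}{\sqrt{F(t)}}\to0\qquad(s\to\infty),
\]
so $f(s)/s^3\to\infty$. The equation $\dot\Lambda=-f(\Lambda)$ therefore has a positive solution with
$\Lambda(0+)=\infty$, and $\sqrt t\,\Lambda(t)\to0$ as $t\to0$.

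Fix an open ball $B$ with $\overline B\subset\Om$. Let $\delta_2$ equal the distance from $\G\cup\partial B$ near
that set, and be smooth and positive elsewhere in $\Om$. Its first and second
derivatives are bounded on $\Om\setminus\partial B$. We take $\theta$ small enough for both $\delta_0$ and
$\delta_2$ in (\ref{lap}).

\begin{lem}\label{screen}
Suppose that (\ref{crit}) fails. There is $C\ge1$ such that the following holds for all
small $\e>0$. If $y_1$, $y_2$ are solutions with arbitrary integrable fluxes, whose initial
states agree on $\{\delta_2>\e\}$, then
\[
  \|y_1(\e^2)-y_2(\e^2)\|_1\le\omega(\e):=C\Big(\e\Lambda(\e^2)+\int_0^\e U_\infty\Big).
\]
Moreover $\omega(\e)\ge\e$ for small $\e$, and $\omega(\e)\to0$ as $\e\to0$.
\end{lem}

\begin{proof}
The last sentence follows from the properties of $\Lambda$ and $U_\infty$. For the estimate we
may assume that the data are bounded. Comparison with $e^{Qt}(\Lambda+W_M)$, for large $M$,
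gives
\[
  |y_i|\le e^{Qt}\big(\Lambda(t)+U_\infty(\theta\delta_0)\big).
\]
At time $\e^2$ this bounds the integral of $|y_1-y_2|$ over $\{\delta_2<3\e\}$ as required.

On $\{\delta_2>\e\}$ we repeat the proof of (\ref{infl}) with the barrier $U_M(\theta(\delta_2-\e))$.
For large $M$ it exceeds $|y_1-y_2|$ on the boundary of this set. Hence
\[
  |y_1-y_2|\le2e^{Qt}\,U_\infty\big(\theta(\delta_2-\e)\big)\qquad\text{on }\{\delta_2>\e\}.
\]
Let $0\le\f\le1$ vanish on $\{\delta_2\le2\e\}$ and equal $1$ on $\{\delta_2\ge3\e\}$, with
$|\Delta\f|\le C\e^{-2}$. The initial and boundary terms in (\ref{kato}) vanish, and $\Delta\f$ is
supported in a set of measure at most $C\e$. Gronwall's lemma gives
\[
  \big(|y_1(\e^2)-y_2(\e^2)|,\f\big)\le C\e\,U_\infty(\theta\e)\le\frac C\theta\int_0^\e U_\infty .\qedhere
\]
\end{proof}

\begin{teo}\label{nec}
Assume Hypothesis \ref{hf}, suppose that (\ref{crit}) fails, and let
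$\g\in C(\overline\Om)$ be any nonzero weight.
\begin{itemize}
\item[(a)] For every bounded $q$ and every $T>0$, the set
\[
  \mathcal N_T=\Big\{y_0\in S:\ \inf_{h\in L^1((0,T)\times\G)}\ \max_{0\le t\le T}|z(t)|>0\Big\}
\]
is open in $S$ for the $L^1$ norm, and $\mathcal N_T\cap C_c^\infty(\Om)$ is dense in $S$.
\item[(b)] There are a bounded time-independent $q$ and a state $y_0\in C_c^\infty(\Om)$ such that
$|z(t)|\ge1$ for all $t\ge0$ and all locally integrable fluxes.
\end{itemize}
\end{teo}

\begin{proof}
Choose $B$ so that $\g\ne0$ on $\overline B$. We may assume that $\g>0$ there.

(a) Normalize $\|\g\|_\infty=1$. By (\ref{kato}), two solutions with the same flux satisfy
$|z_1-z_2|\le e^{QT}\|y_1(0)-y_2(0)\|_1$. So $\mathcal N_T$ is open.

Fix $\psi\in C_c^\infty(B)$ with $(\psi,\g)=1$. Choose $\psi_\e\in C_c^\infty(B\cap\{\delta_2<\e\})$ with
$0\le\psi_\e\le C/\e$ and $(\psi_\e,\g)=1$. Given $\f\in S\cap C_c^\infty(\Om)$, put
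\[
  y_0^\e=\f+3\omega(\e)(\psi-\psi_\e)\in S\cap C_c^\infty(\Om).
\]
For $1\le r<\infty$ we have
\begin{equation}\label{close}
  \|y_0^\e-\f\|_r\le C\,\omega(\e)\,\e^{1/r-1}.
\end{equation}
Let $\hat y$ be the solution with zero flux and initial state $\f+3\omega(\e)\psi$. For $t\le1$, the
function $\hat y-\hat y(0)$ solves the heat equation with zero data and a source bounded
uniformly in $\e$. Hence $\|\hat y(t)-\hat y(0)\|_\infty\le Ct$, and for small $\e$
\[
  (\hat y(\e^2),\g)\ge3\omega(\e)-C\e^2\ge2\omega(\e).
\]
The states $\hat y(0)$ and $y_0^\e$ agree on $\{\delta_2>\e\}$. By Lemma \ref{screen}, every solution
starting from $y_0^\e$ has $z(\e^2)\ge\omega(\e)$. So $y_0^\e\in\mathcal N_T$ for small $\e$. By (\ref{close}),
$y_0^\e\to\f$ in $L^1$, and the functions $\f$ are dense in $S$.

(b) Let $B$ have centre $x_1$ and radius $r_1$, and put
$\eta=\exp(j(r_1^2/2-|x-x_1|^2))-1$. Then $\eta(x_1)>0$ and $\eta<0$ on $\partial B$. Fix $j$ so large that
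$\Delta\eta>0$ on $\overline B\cap\{\eta\le0\}$. For large $N$ we then have $N\Delta\eta\ge f(1)$ on
$\overline B\cap\{N\eta\le1\}$. Define
\[
  q=\max_{\overline B}\big(N|\Delta\eta|+|f(N\eta)|\big)\ \text{ on }\{N\eta>1\},\qquad q=0\ \text{ elsewhere}.
\]
With this $q$, the function $N\eta$ is a stationary subsolution in $B$. The function $-W_M$ is
a subsolution outside $\{N\eta\ge1\}$. For large $N$ we have $N\eta<-W_M$ near $\partial B$,
uniformly in $M$, because $W_M\le U_\infty(\theta\delta_0)$. Hence the function equal to
$\max\{N\eta,-W_M\}$ in $B$ and to $-W_M$ outside $B$ is a subsolution for every flux with
$|h|\le M$.

Take $y_0\in C_c^\infty(B)$ with $y_0\ge N\eta^+$. For every flux and every $t$, comparison gives
\[
  y\ge N\eta^+-U_\infty(\theta\delta_0)\qquad\text{in }B.
\]
In $\Om\setminus\overline B$ both $q$ and $y_0$ vanish, so $|y|\le U_\infty(\theta\delta_2)$ there. Since $U_\infty$ is
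integrable, $z(t)\ge N(\eta^+,\g)-C$ with $C$ independent of $N$. This exceeds $1$ for large $N$.
\end{proof}

We can now say exactly when the procedure of \cite{Lev05} works for this equation.
Its growth condition is
\begin{equation}\label{growth}
  \int_0^tv_k^2\le C_1\int_0^t\|y_k\|_2^2+C_2\qquad(0\le t\le T),
\end{equation}
with constants independent of $k$.

\begin{cor}\label{equiv}
Assume Hypotheses \ref{hf} and \ref{hs}, and fix a bounded $q$ and $T>0$. The following
are equivalent.
\begin{itemize}
\item[(i)] Condition (\ref{crit}) holds.
\item[(ii)] Every bounded $y_0\in S$ starts a sliding motion on $[0,T]$.
\item[(iii)] For every bounded $y_0\in S$ there are inputs $v_k$ in (\ref{gal}) which satisfy
(\ref{growth}) and give $z_k\to0$ uniformly on $[0,T]$.
\end{itemize}
For any inputs as in (iii), the whole sequence $y_k$ converges in $L^2((0,T)\times\Om)$ to the
unique sliding motion, and $v_k$ converges weakly in $L^2(0,T)$ to its equivalent control.
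\end{cor}

\begin{proof}
If (i) holds, take (\ref{layer}) with $d=0$ and with $M$ as in Theorem \ref{suff}(a). These
inputs are bounded, and $z_k\to0$ by Proposition \ref{exist}. This proves (iii).

For inputs as in (iii), estimates (\ref{energy}) and (\ref{growth}) and Gronwall's lemma
bound $v_k$ in $L^2(0,T)$. By Lemma \ref{conv} each weak limit point produces a sliding
motion, which proves (ii). This motion is unique, and its input is given by
(\ref{zdot}), so the whole sequence converges. Finally, (ii) implies (i) by
Theorem \ref{nec}(a).
\end{proof}

\begin{rem}
The proof of Lemma \ref{conv} applies equally to exact solutions of (\ref{pde}) with
bounded data. The last assertion of the corollary therefore also holds for real
motions of the equation itself. If their initial states converge in $L^2(\Om)$, their
inputs are bounded in $L^2(0,T)$, and they stay in layers that shrink to $S$, then they
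converge to the motion given by the equivalent control.
\end{rem}

\section{An application}\label{sec4}

Throughout this section $f$ is the power nonlinearity of Example \ref{power}. We write
$A\asymp A'$ when $A/A'$ stays between two positive constants. By (\ref{mu}), as $M\to\infty$,
\[
  \mu(M)\asymp M^{(3-p)/(p+1)}\quad(p<3),\qquad\mu(M)\asymp\log M\quad(p=3).
\]
For $1<p\le3$ all parts of Theorem \ref{suff} apply. We first show that the gain in part
(a) has the right order. Fix $q$ and $T>0$. Let $M^*(R)$ be the infimum of the numbers $M$
such that every $y_0\in S$ with $\|y_0\|_\infty\le R$ starts a sliding motion on $[0,T]$ with $|v|\le M$.

\begin{teo}\label{gain}
Assume Hypothesis \ref{hs}. As $R\to\infty$,
\[
  M^*(R)\asymp R^{(p+1)/(3-p)}\quad\text{if }1<p<3,\qquad
  \log M^*(R)\asymp R\quad\text{if }p=3 .
\]
If $p>3$, then $M^*(R)=\infty$ for all large $R$.
\end{teo}

\begin{proof}
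The last statement follows from Theorem \ref{nec}(a). For $p\le3$ we show that
$\mu(M^*(R))\asymp R$. The upper bound is Theorem \ref{suff}(a).

For the lower bound choose $\f\in S\cap C_c^\infty(\Om)$ with $\|\f\|_\infty=1$ and
$\kappa:=(|\f|^{p-1}\f,\g)\ne0$. A multiple of the function $\psi-\psi_\e$ used above will do for
small $\e$, since $(\psi_\e^p,\g)\to\infty$ by H\"older's inequality. Let $\hat y$ be the solution with
zero flux and initial state $R\f$. Then $|\hat y|\le e^{Qt}R$. Thus $\hat y-R\f$ solves the heat
equation with zero data and a source of size $CR^p$, so $\|\hat y(t)-R\f\|_\infty\le CR^pt$ for
$t\le1$. By (\ref{zdot}),
\[
  \frac d{dt}(\hat y,\g)=-R^p\big(\kappa+O(R^{p-1}t)+O(R^{1-p})\big).
\]
At $t=aR^{1-p}$, with $a$ small and fixed, this gives $|(\hat y(t),\g)|\ge cR$ for large $R$. If a
sliding motion with $|v|\le M$ starts from $R\f$, then (\ref{WM}) and (\ref{infl}) give
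$|(\hat y(t),\g)|\le C\mu(M)$. Hence $\mu(M)\ge cR/C$.
\end{proof}

Next we allow unbounded initial states. The case $r=2$ below is the state space of
\cite{Lev05}, and there the critical exponent for local existence is $5$.

\begin{teo}\label{Lr}
Assume Hypothesis \ref{hs}, and let $p>1$ and $1<r<\infty$.
\begin{itemize}
\item[(a)] If $p\le2r+1$, every $y_0\in S\cap L^r(\Om)$ starts a unique sliding motion on some interval
$[0,T]$, $T>0$. If $p\le3$, it extends to $[0,\infty)$.
\item[(b)] If $p>2r+1$, there is a dense $G_\delta$ subset of $S\cap L^r(\Om)$ whose elements cannot be
kept on $S$ during any interval $[0,T]$, $T>0$, by any integrable flux.
\end{itemize}
\end{teo}

\begin{proof}
(a) Uniqueness is Proposition \ref{uniq}. Replacing $r$ by $\min\{r,p\}$, we may assume that
$r\le p$. Put $\beta=\frac12+\frac1{2r}<1$. For $T\le1$, let $X\subset L^1(0,T)$ be the space with norm
$\|v\|_X=\operatorname{ess\,sup}t^\beta|v(t)|$. Let $y^v$ be the solution with input $v$ and initial state
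$y_0$. By (\ref{zdot}) we need a fixed point of the map $\Psi v=\ueq(\cdot,y^v)$.

Let $P$ solve the heat equation with zero initial state and flux $t^{-\beta}$ on $\G$. Then
$\|P(t)\|_1\le Ct^{1-\beta}$. For $t\le1$ the Neumann heat kernel is at most
$Ct^{-n/2}e^{-c|x-x'|^2/t}$ \cite[Chapter 3]{Dav}, so its integral over $\G$ is at most $Ct^{-1/2}$.
This gives $\|P(t)\|_\infty\le Ct^{1/2-\beta}$. As $p\le2r+1$,
\[
  \|P(t)\|_p^p\le Ct^{1-(p-1)/(2r)}\,t^{-\beta}\le Ct^{-\beta}.
\]
Since $f$ is increasing, comparison gives
\begin{equation}\label{diff}
  |y^{v_1}-y^{v_2}|\le C\|v_1-v_2\|_X\,P .
\end{equation}

The solution $y^0$ with zero input satisfies $|y^0|\le Ct^{-1/(p-1)}$. For each $N>0$ it also
satisfies $|y^0|\le e^{Qt}\big(N+e^{t\Delta}(|y_0|-N)^+\big)$, where $e^{t\Delta}$ is the Neumann heat
semigroup. Splitting $\Om$ according to whether $|y^0|\le2e^QN$, we get
\[
  \|y^0(t)\|_p^p\le CN^p+Ct^{-(p-r)/(p-1)}\,\|(|y_0|-N)^+\|_r^r .
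\]
The condition $p\le2r+1$ is equivalent to $(p-r)/(p-1)\le\beta$. Letting first $t\to0$ and then
$N\to\infty$, we find that $t^\beta\|y^0(t)\|_p^p\to0$. In particular $\|\Psi0\|_X\to0$ as $T\to0$.

Given $\e>0$, take $T$ so small that $t^\beta\|y^0(t)\|_p^p\le\e^p$ on $(0,T]$ and $\|\Psi0\|_X\le\e/2$. On
the ball $\|v\|_X\le\e$ we have $\|y^v(t)\|_p\le C\e t^{-\beta/p}$. H\"older's inequality and (\ref{diff})
then give
\[
  \|\Psi v_1-\Psi v_2\|_X\le C(\e^{p-1}+T)\|v_1-v_2\|_X .
\]
For small $\e$ and $T$ the factor is at most $1/2$, so $\Psi$ has a fixed point in the ball. The
state at time $T$ is bounded, by (\ref{diff}). If $p\le3$, Theorem \ref{suff}(a) continues the
motion for all time.

(b) Here $p>3$, $U_\infty(s)\le Cs^{-2/(p-1)}$ and $\Lambda(t)\le Ct^{-1/(p-1)}$. Thus
$\omega(\e)\le C\e^{1-2/(p-1)}$, and the right side of (\ref{close}) is at most $C\e^{1/r-2/(p-1)}$, which
tends to $0$. Each set $\mathcal N_{1/j}\cap L^r(\Om)$ is therefore open and dense in $S\cap L^r(\Om)$. Their
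intersection is dense by Baire's theorem.
\end{proof}

Finally, the sign condition in Hypothesis \ref{hs} cannot be weakened to $b\ne0$, for any
$p>1$.

\begin{ex}
Let $\Om=(0,1)$ and $\alpha=1/(p-1)$. For $a>0$ consider
\[
  -\Phi''+\tfrac12\xi\Phi'+\alpha\Phi+\Phi^p=0\quad(\xi>0),\qquad\Phi'(0)=-a .
\]
Zero is a subsolution. The minimum of $a(e^{-\xi}+p-1)$ and $c_p\xi^{-2\alpha}$, where
$c_p^{p-1}=2\alpha(2\alpha+1)$, is a supersolution. So there is a solution with
$0<\Phi_a\le\min\{pa,c_p\xi^{-2\alpha}\}$, and $0<\int_0^\infty\Phi_a^p\le Ca^{(p+1)/2}$. Put $E(a)=a-\int_0^\infty\Phi_a^p$.
Then $E(a)/a<1$, and $E(a)/a\to1$ as $a\to0$. We can thus choose $a_0$, $a_1$ with
$E_i=E(a_i)>0$ and $a_0E_1\ne a_1E_0$.

Let $g(0)=a_0$ and $g(1)=a_1$. Let $\g$ be smooth, equal to $E_1$ near $0$ and to $-E_0$ near $1$. Then
$\g\in\D$ and $b=a_0E_1-a_1E_0\ne0$. For $t<1$ and $x>0$ the functions
\[
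  Z_i(t,x)=(1-t)^{-\alpha}\,\Phi_{a_i}\big(x/\sqrt{1-t}\big)
\]
solve $Z_t-Z_{xx}+Z^p=0$ with flux $a_iv(t)$, where $v(t)=(1-t)^{-\alpha-1/2}$. They satisfy
$\int_0^\infty Z_i^p\,dx=(a_i-E_i)v$ and $Z_i\le c_px^{-2\alpha}$. By interior regularity and the maximum
principle, on compact subsets of $x>0$ they have bounded derivatives $Z_t$, $Z_x$, $Z_{xx}$ and a
positive lower bound, uniformly for $0\le t<1$.

Glue $Z_0(t,x)$ near $0$ to $Z_1(t,1-x)$ near $1$ by a partition of unity. Call the result $\tilde y$,
and put $\tilde z=(\tilde y,\g)$. Then
\[
  \frac{d\tilde z}{dt}=bv-(\tilde y^p,\g)+O(1)=(E_1E_0-E_0E_1)\,v+O(1)=O(1).
\]
Choose $0\le\psi_\pm\in C_c^\infty(0,1)$ with $(\psi_\pm,\g)=\pm1$, let $c=\sup|\tilde z|$, and set
\[
  y=\tilde y+c\,\psi_++(c+\tilde z)\psi_-,\qquad q=1+(y_t-y_{xx}+y^p)/y .
\]
The coefficient $q$ is bounded, and $y$ is a sliding motion on $[0,1)$ with bounded initial
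state. Its input $v$ tends to infinity as $t\to1$. Sliding motions with bounded data and
inputs are unique when $b\ne0$, by (\ref{kato}), (\ref{zdot}) and Gronwall's lemma. Hence no
bounded input keeps this initial state on $S$ during $[0,1]$.
\end{ex}

\section{Conclusions and future work}

Under Hypotheses \ref{hf} and \ref{hs}, global sliding by Neumann boundary control is
possible for all bounded states on the surface exactly when the stationary boundary
layer can hold an unlimited amount of heat. In that case the equivalent control, the
relay loop and the Galerkin approximations all define the same motion. In the
opposite case the obstruction lies in the plant, and no boundary flux removes it.

The positive results use both $\partial_\nu\g=0$ and the sign condition. We have shown that
the second cannot simply be dropped, but we do not know whether the first can, nor
which weights that change sign on the actuator give global sliding. Several coupled
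inputs and nonlinear diffusion also remain to be studied. When (\ref{crit}) fails,
Proposition \ref{uniq} still gives a stability estimate independent of the gain, and it
would be of interest to identify the limit of the relay loop as the gain tends to
infinity.

\begin{thebibliography}{99}

\bibitem{BMP} I. Balogoun, S. Marx and F. Plestan, Sliding mode control for a class of
linear infinite-dimensional systems, arXiv:2210.13465.

\bibitem{BCGMR} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi and E. Rocca, Sliding mode
control for a nonlinear phase-field system, \emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{BBPR} T. Berger, T. Breiten, M. Puche and T. Reis, Funnel control for the
monodomain equations with the FitzHugh--Nagumo model, \emph{J. Differential Equations}
286 (2021).

\bibitem{BC} H. Brezis and T. Cazenave, A nonlinear heat equation with singular initial
data, \emph{J. Anal. Math.} 68 (1996).

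\bibitem{BF} H. Brezis and A. Friedman, Nonlinear parabolic equations involving measures
as initial conditions, \emph{J. Math. Pures Appl.} 62 (1983).

\bibitem{BS} H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in
$L^1$, \emph{J. Math. Soc. Japan} 25 (1973).

\bibitem{CRS} M.-B. Cheng, V. Radisavljevic and W.-C. Su, Sliding mode boundary control of
a parabolic PDE system with parameter variations and boundary uncertainties,
\emph{Automatica} 47 (2011).

\bibitem{Dav} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University
Press, 1989.

\bibitem{FCZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for
weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire} 17 (2000).

\bibitem{KK} I. Karafyllis and M. Krstic, Global stabilization of a class of nonlinear
reaction-diffusion PDEs by boundary feedback, arXiv:1903.10449.

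\bibitem{Kel} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10
(1957).

\bibitem{Lev02} L. Levaggi, Sliding modes in Banach spaces, \emph{Differential Integral
Equations} 15 (2002).

\bibitem{Lev05} L. Levaggi, Variable structure control for parabolic evolution equations,
arXiv:math/0506060.

\bibitem{Lev13} L. Levaggi, Existence of sliding motions for nonlinear evolution equations
in Banach spaces, \emph{Discrete Contin. Dyn. Syst.}, Supplement (2013).

\bibitem{Lio} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites
non lin\'eaires}, Dunod, 1969.

\bibitem{Orl} Y. Orlov, Discontinuous unit feedback control of uncertain
infinite-dimensional systems, \emph{IEEE Trans. Automat. Control} 45 (2000).

\bibitem{Oss} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957).

\bibitem{Utk} V. I. Utkin, \emph{Sliding Modes in Control and Optimization}, Springer, 1992.

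\bibitem{Wei} F. B. Weissler, Local existence and nonexistence for semilinear parabolic
equations in $L^p$, \emph{Indiana Univ. Math. J.} 29 (1980).

\bibitem{Zol} T. Zolezzi, Variable structure control of semilinear evolution equations, in
\emph{Partial Differential Equations and the Calculus of Variations}, vol.~II,
Birkh\"auser, 1989.

\end{thebibliography}

\end{document}
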